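# Fast Rates for Low-rank Trace Regression under Arbitrary Sampling Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Polynomial-time estimators of a rank-$r$ matrix from $n$ noisy linear measurements are known to attain the rate $rd/n$ under conditions on the sampling distribution, such as restricted strong convexity. Without such conditions, their known guarantees decay only as $n^{-1/2}$. We show that, for prediction, a little randomness in one factor of the matrix can replace these conditions. For matrix completion and multi-task learning, we give a one-pass estimator that attains the rate $\sigma^2rd/n$, up to one logarithm, for *every* design. Out of sample, the same rate holds for *every* sampling distribution, outside a small set that the estimator identifies. The other factor is arbitrary, and the random factor may be a perturbation of an adversarial one. The proof uses two potential functions and no concentration inequality. For arbitrary measurement matrices and Gaussian factors, we obtain a fast rate from a single reweighting of the trace norm.

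## 1. Introduction

We study the trace regression model
$$y_i=\operatorname{tr}(\mathbf B^\star\mathbf X_i^\top)+\varepsilon_i,\qquad i=1,\dots,n. \tag{1}$$
The unknown matrix $\mathbf B^\star\in\mathbb R^{d_r\times d_c}$ has, or is close to having, rank $r$. The measurement matrices $\mathbf X_i$ are either fixed or drawn from an unknown distribution $\Pi$. We write $d=d_r+d_c$ and keep three special cases in mind.

- **Matrix completion:** each $\mathbf X_i$ selects one entry, and $\Pi$ is any distribution on the entries.
- **Multi-task learning:** each $\mathbf X_i$ has one non-zero row. The position of that row is a task, and its content is a covariate vector. Each task may have its own frequency and its own covariate distribution.
- **Compressed sensing:** the $\mathbf X_i$ are general matrices.

The fast rate $rd/n$ is well understood when $\Pi$ is well conditioned. For matrix completion, Negahban and Wainwright (2012) prove it for product distributions, and Klopp (2014) for sampling probabilities that are bounded below. Hamidi and Bayati (2022) give a unified proof of restricted strong convexity (RSC) for all three cases. They assume $\mathbb E\langle\mathbf B,\mathbf X\rangle^2\ge\gamma_{\min}\|\mathbf B\|_F^2$, and their bound is proportional to $\gamma_{\min}^{-2}$. The assumption fails as soon as some user never rates some item, or some task has collinear covariates.

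A condition of this kind is needed to identify $\mathbf B^\star$, but it is not needed to predict. Rank constraints and non-convex Schatten penalties predict well without it (Srebro et al., 2005; Rohde and Tsybakov, 2011), but no efficient way to compute them is known. The efficient methods that allow every $\Pi$ rely on the max norm or a weighted trace norm, and in the presence of noise their guarantees are of order $\sqrt{rd/n}$ (Srebro and Shraibman, 2005; Foygel et al., 2011; Cai and Zhou, 2016).

Can a polynomial-time estimator attain the fast rate under an arbitrary sampling distribution? Finding a low-rank completion is believed to be hard when both the pattern and the matrix are adversarial (Hardt et al., 2014). We therefore keep the sampling arbitrary and allow some randomness in the matrix, in the spirit of smoothed analysis (Spielman and Teng, 2004).

**Contributions.**

(i) For every design in matrix completion or multi-task learning, we attain the in-sample prediction error
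$$O\Big(\sigma^2\kappa\,\frac{d_r+d_cL}{n}\Big)$$
in $O(nd_c^2)$ arithmetic operations (Theorem 3.4). Here $\sigma^2$ is the noise variance and $L$ is the logarithm of a signal-to-noise ratio. Writing $\mathbf B^\star=\mathbf U\mathbf V^\top$, the factor $\mathbf V$ is arbitrary, so neither its coherence nor its condition number appears. One has $\kappa=O(\mu r)$ if the rows of $\mathbf U$ are independent and $\mu$-incoherent. One has $\kappa=O(r/\rho)$ if $\mathbf U$ is a random perturbation, of relative size $\rho$, of an arbitrary matrix. The theorem also allows approximately low-rank matrices.

Earlier fast rates for deterministic patterns use structure in the pattern, such as closeness to a rank-one weight matrix (Foucart et al., 2021), or concern additive and rank-one matrices (Chen et al., 2024). In multi-task learning, efficient methods typically assume isotropic covariates (Tripuraneni et al., 2021; Boursier et al., 2022) or at least $d_c$ observations per task (Zhang et al., 2024). Cai et al. (2026) list task-dependent covariances and non-Gaussian designs among the remaining challenges.

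(ii) The same rate holds out of sample for every $\Pi$, outside a computable set of expected mass $O(\kappa(d_r+d_cL)/n)$ (Theorem 4.1). For bounded matrices this gives a bound of the same form as that of Hamidi and Bayati (2022), in the $L^2(\Pi)$ norm and with no assumption on $\Pi$. To our knowledge, these are the first fast rates for an efficient estimator in this generality. Abstention in matrix completion was studied by Hazan et al. (2023), with slower rates.

(iii) For arbitrary measurement matrices and Gaussian factors, we obtain a fast in-sample rate that involves only an *upper* bound on the sampling operator (Theorem 5.4).

Our bounds hold in expectation, and our estimators need not have low rank. We do not prove a fast rate for worst-case matrices. In matrix completion our estimator retains the slow rate for those (Corollary 5.2).

**Organization of the paper.** Section 2 sets up the problem. Section 3 defines the estimator and proves its error bound, and Section 4 extends the bound to new observations. Sections 5 and 6 treat noisy and noiseless recovery. The remaining proofs are in Appendices A and B.

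## 2. Notation and Problem Formulation

Matrices are bold, $\langle\mathbf A,\mathbf B\rangle=\operatorname{tr}(\mathbf A\mathbf B^\top)$, and $\preceq$ is the semidefinite order. We write $\|\cdot\|$ for the Euclidean norm, and $\|\cdot\|_F$, $\|\cdot\|_{\rm op}$, $\|\cdot\|_*$ for the Frobenius, operator and trace norms. The $k$-th rows of $\mathbf B,\mathbf U,\mathbf R$, viewed as column vectors, are $B_k,U_k,R_k$. The sampling operator is $\mathfrak X(\mathbf B)=(\langle\mathbf B,\mathbf X_i\rangle)_{i\le n}$, and $\|\mathbf B\|_{L^2(\Pi)}^2=\mathbb E_{\mathbf X\sim\Pi}\langle\mathbf B,\mathbf X\rangle^2$. The letter $C$ denotes a numerical constant.

A measurement is *row-wise* if it has the form $e_kX^\top$, where $e_k$ is a standard basis vector and $X\in\mathbb R^{d_c}$. This covers matrix completion and multi-task learning. All measurements are row-wise except in Section 5.3 and Appendix B.

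**Problem 2.1.** We observe (1). The $\varepsilon_i$ are i.i.d. with mean zero and variance at most $\sigma^2$, and are independent of everything else. The $\mathbf X_i$ are either deterministic, or i.i.d. from $\Pi$ and independent of $\mathbf B^\star$ and its factors. The goal is to predict $\mathfrak X(\mathbf B^\star)$ in the first case, and $\langle\mathbf B^\star,\mathbf X\rangle$ for a new $\mathbf X\sim\Pi$ in the second.

Grouping the observations by row turns (1) into
$$Y_k=\mathbf A_kB_k^\star+E_k,\qquad k=1,\dots,d_r,$$
where the rows of $\mathbf A_k$ are the covariate vectors observed for row $k$. We set $\gamma=\frac1n\sum_i\|\mathbf X_i\|_F^2$ for a deterministic design. For a random design we set $\gamma=\mathbb E\|\mathbf X\|_F^2$ and assume that it is finite.

## 3. Estimation Method and Corresponding Error Bounds

### 3.1 A general notion of diversity

We need each row of $\mathbf U$ to have some chance of pointing in every latent direction.

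**Definition 3.1.** A random vector $U\in\mathbb R^r$ with finite second moment $\mathbf C=\mathbb E[UU^\top]$ is *$(\kappa,\nu)$-diverse* if there is a function $T=T(U)\in\mathbb R^r$ such that
$$\|T\|^2\le\kappa,\qquad \tfrac12\mathbb E[UT^\top+TU^\top]\succeq\mathbf I+\mathbf C,\qquad \mathbb E[TT^\top]\preceq\nu(\mathbf I+\mathbf C).$$

The next lemma, proved in Appendix A, gives the two main examples.

**Lemma 3.2.**

(a) *If $\mathbb E[UU^\top]\succeq\mathbf I$ and $\|U\|^2\le\mu r$, then $U$ is $(4\mu r,4)$-diverse.*

(b) *Let $\bar U$ be deterministic with $\|\bar U\|^2\le r$, and let $0<\rho\le1$. Let $G$ be standard Gaussian, or any centered vector with identity covariance and $\|G\|^2\le6r$. Then $(\bar U+\rho G)/\sqrt\rho$ is $(140r/\rho,\,8/\rho)$-diverse.*

**Assumption 3.3.** We can write $\mathbf B^\star=\mathbf U\mathbf V^\top+\mathbf R$, where $\mathbf V\in\mathbb R^{d_c\times r}$ is deterministic and each $U_k$ is $(\kappa,\nu)$-diverse conditionally on $B_1^\star,\dots,B_{k-1}^\star$, for some $\kappa\ge1$.

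The remainder $\mathbf R$ is zero in the exactly low-rank case. Part (a) of the lemma covers latent factor models with independent incoherent rows. Part (b) covers the *smoothed model*
$$\mathbf B^\star=(\bar{\mathbf U}+\rho\mathbf G)\bar{\mathbf V}^\top, \tag{2}$$
with $\mathbf V=\sqrt\rho\,\bar{\mathbf V}$. In (2), an adversary chooses $\bar{\mathbf U}$, $\bar{\mathbf V}$ and the sampling jointly, subject only to $\|\bar U_k\|^2\le r$. The independent rows of $\mathbf G$ are drawn afterwards. In particular, the sampling may depend on the unperturbed entries.

### 3.2 Estimation

The estimator visits the rows once. It fits each by ridge regression with a penalty matrix learned from the earlier rows.

Given $\kappa$ and $\lambda>0$, let $\mathbf W_1=\frac{\lambda}{4\kappa}\mathbf I$. For $k=1,\dots,d_r$, set
$$\widehat B_k=(\mathbf W_k+\mathbf A_k^\top\mathbf A_k)^{-1}\mathbf A_k^\top Y_k,\qquad \mathbf S_k=(\mathbf I+\mathbf A_k\mathbf W_k^{-1}\mathbf A_k^\top)^{-1}, \tag{3}$$
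$$\mathbf W_{k+1}=\mathbf W_k+\frac1{4\kappa}\mathbf A_k^\top\mathbf S_k\mathbf A_k-\frac{\mathbf W_k\widehat B_k\widehat B_k^\top\mathbf W_k}{2\,\widehat B_k^\top\mathbf W_k\widehat B_k}. \tag{4}$$
The last term is omitted when $\widehat B_k=0$. A row with no observations has $\widehat B_k=0$ and leaves the penalty unchanged.

Since $\mathbf W_{k+1}\succeq\mathbf W_k/2$, every $\mathbf W_k$ is positive definite. The update has rank at most $\operatorname{rank}(\mathbf A_k)$, so the Woodbury formula gives a total cost of $O(nd_c^2)$.

**Intuition.** View $\{B:B^\top\mathbf W_kB\le1\}$ as an ellipsoid of plausible rows. The update squeezes it slightly in all the directions that were just fitted, and stretches it by $\sqrt2$ in the single direction $\widehat B_k$. A fit that uses many more than $\kappa$ degrees of freedom therefore reduces the volume, and this cannot happen often. Meanwhile, stretching along one random latent direction compensates, on average, for squeezing all $r$ of them. So the column space of $\mathbf V$ is not lost.

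Learning a shared ridge penalty goes back at least to Argyriou et al. (2008). The rank-one stretch and the volume argument are in the tradition of Shor's space dilation, the ellipsoid method and the rescaled perceptron (Dunagan and Vempala, 2008). Log-determinant potentials are standard in online regression (Azoury and Warmuth, 2001).

### 3.3 Degrees of freedom and the error bound

Define
$$\mathfrak D=4\kappa\Big[d_r+d_c\log_2\Big(1+\frac{n\gamma}{\lambda d_c}\Big)\Big].$$

**Theorem 3.4.** *Under Assumption 3.3, for every deterministic row-wise design and every $\lambda>0$,*
$$\mathbb E\|\mathfrak X(\widehat{\mathbf B}-\mathbf B^\star)\|^2\le\sigma^2\mathfrak D+2\lambda\|\mathbf V\|_F^2+2(\nu+1)\,\mathbb E\|\mathfrak X(\mathbf R)\|^2 .$$

The proof rests on two lemmas. Let $\mathbf H_k=\mathbf I-\mathbf S_k$, so that $0\preceq\mathbf H_k\preceq\mathbf I$. From (3),
$$\mathbf W_k\widehat B_k=\mathbf A_k^\top\mathbf S_kY_k,\qquad \mathbf A_k\widehat B_k=\mathbf H_kY_k,\qquad \widehat B_k^\top\mathbf W_k\widehat B_k=Y_k^\top\mathbf S_k\mathbf H_kY_k. \tag{5}$$
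Thus $\operatorname{tr}\mathbf H_k$ counts the degrees of freedom used on row $k$. The first lemma holds for all data.

**Lemma 3.5.** $\sum_k\operatorname{tr}\mathbf H_k\le\mathfrak D$.

*Proof.* The matrix $\mathbf P=\mathbf W_k^{-1/2}\mathbf A_k^\top\mathbf S_k\mathbf A_k\mathbf W_k^{-1/2}$ has the same non-zero eigenvalues as $\mathbf H_k$. For some vector $w$ with $\|w\|\le1$,
$$\mathbf W_k^{-1/2}\mathbf W_{k+1}\mathbf W_k^{-1/2}=\mathbf I+\frac{\mathbf P}{4\kappa}-\frac{ww^\top}{2}.$$
The matrix determinant lemma and the inequality $1+x\ge2^x$ on $[0,1]$ give
$$\frac{\det\mathbf W_{k+1}}{\det\mathbf W_k}\ge\frac12\det\Big(\mathbf I+\frac{\mathbf P}{4\kappa}\Big)\ge2^{\operatorname{tr}\mathbf H_k/(4\kappa)-1}.$$
On the other hand, $4\kappa\mathbf W_{d_r+1}\preceq\lambda\mathbf I+\sum_k\mathbf A_k^\top\mathbf A_k$, and the right side has trace $\lambda d_c+n\gamma$. By the AM–GM inequality,
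$$\frac{\det\mathbf W_{d_r+1}}{\det\mathbf W_1}\le\Big(1+\frac{n\gamma}{\lambda d_c}\Big)^{d_c}.$$
Multiplying the lower bounds over $k$ and taking logarithms proves the claim. ∎

The second lemma charges the rest of the error to the potential $\phi_k=\operatorname{tr}(\mathbf V^\top\mathbf W_k\mathbf V)\ge0$. Let $\mathbb E_k$ denote expectation given $(B_j^\star,E_j)_{j<k}$. These variables determine $\mathbf W_k$.

**Lemma 3.6.** *Whenever $U_k$ is $(\kappa,\nu)$-diverse under $\mathbb E_k$,*
$$\mathbb E_k\|\mathbf A_k(\widehat B_k-B_k^\star)\|^2\le\sigma^2\operatorname{tr}\mathbf H_k+8\kappa\,\mathbb E_k[\phi_k-\phi_{k+1}]+2(\nu+1)\,\mathbb E_k\|\mathbf A_kR_k\|^2 .$$

*Proof.* We drop the index $k$ from matrices and vectors. Define
$$Z=\mathbf W\widehat B,\qquad q=\widehat B^\top\mathbf W\widehat B,\qquad \mathbf M=\mathbf V^\top\mathbf A^\top\mathbf S\mathbf A\mathbf V,$$
$$\tau=\operatorname{tr}\mathbf M,\qquad t=\mathbb E_k[U^\top\mathbf MU],\qquad a=\mathbb E_k\|\mathbf AR\|^2 .$$
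We may assume $a<\infty$. Let $\mathcal L$ be the left side of the claim, and let $F=\mathbf AB^\star=\mathbf A\mathbf VU+\mathbf AR$.

By (5), the error is $\mathbf A(\widehat B-B^\star)=-\mathbf SF+\mathbf HE$, and $q=(F+E)^\top\mathbf S\mathbf H(F+E)$. The noise is centered and independent of $F$. Since $\mathbf S^2+\mathbf S\mathbf H=\mathbf S$ and $\mathbf H^2+\mathbf S\mathbf H=\mathbf H$,
$$\mathcal L+\mathbb E_kq\le\mathbb E_k[F^\top\mathbf SF]+\sigma^2\operatorname{tr}\mathbf H\le2t+2a+\sigma^2\operatorname{tr}\mathbf H. \tag{6}$$

Let $T$ be as in Definition 3.1. By (4) and $\|T\|^2\le\kappa$,
$$8\kappa(\phi_k-\phi_{k+1})=\frac{4\kappa\|\mathbf V^\top Z\|^2}{q}-2\tau\ge4\langle T,\mathbf V^\top Z\rangle-q-2\tau. \tag{7}$$
When $\widehat B=0$ the fraction is omitted, and (7) still holds.

Using (5) again,
$$\langle T,\mathbf V^\top Z\rangle=T^\top\mathbf MU+T^\top\mathbf V^\top\mathbf A^\top\mathbf S\,\mathbf AR+T^\top\mathbf V^\top\mathbf A^\top\mathbf SE .$$
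The last term has mean zero. Because $\mathbf M\succeq0$, diversity gives
$$\mathbb E_k[T^\top\mathbf MU]\ge\tau+t,\qquad \mathbb E_k[T^\top\mathbf MT]\le\nu(\tau+t).$$
The middle term is at most $(T^\top\mathbf MT)^{1/2}\|\mathbf AR\|$ in absolute value. Therefore
$$\mathbb E_k\langle T,\mathbf V^\top Z\rangle\ge\tau+t-\sqrt{\nu a(\tau+t)}\ge\tfrac12(\tau+t-\nu a).$$
Inserting this in (7) and then applying (6) yields
$$8\kappa\,\mathbb E_k[\phi_k-\phi_{k+1}]\ge2t-2\nu a-\mathbb E_kq\ge\mathcal L-2(\nu+1)a-\sigma^2\operatorname{tr}\mathbf H .\qquad∎$$

*Proof of Theorem 3.4.* Take expectations in Lemma 3.6 and sum over $k$. The potentials are bounded and non-negative, so they telescope to at most $8\kappa\phi_1=2\lambda\|\mathbf V\|_F^2$. Lemma 3.5 bounds the degrees of freedom. ∎

**Remark 3.7 (Choice of $\lambda$).** If $\mathbf R=0$ and $\lambda\le\sigma^2\kappa d_c/\|\mathbf V\|_F^2$, the bound is
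$$C\sigma^2\kappa\Big[d_r+d_c\log\Big(2+\frac{n\gamma}{\lambda d_c}\Big)\Big].$$
Taking $\lambda$ too small by a polynomial factor only changes the logarithm, so the noise level need not be known accurately.

**Remark 3.8 (Lower bound and optimality).** Let the $U_k$ be i.i.d. standard Gaussian, so that $\kappa=O(r)$, and let the noise be $N(0,\sigma^2)$. Let $s_{kj}$ be the singular values of $\mathbf A_k\mathbf V$. Even when $\mathbf V$ is known, the Bayes risk is
$$\sum_{k,j}\frac{\sigma^2s_{kj}^2}{\sigma^2+s_{kj}^2}.$$
This is at least $\sigma^2rd_r/2$ for *every* design in which $s_{kr}\ge\sigma$ for all $k$. On each such design, Theorem 3.4 is optimal up to the logarithm if $d_r\ge d_c$. It is optimal up to a constant once $d_r$ exceeds $d_c$ by that logarithm.

## 4. Error Bound for an Arbitrary Sampling Distribution

Some new measurements cannot be predicted even without noise, for example those in a row that was never observed. The estimator can recognize them. For $\mathbf X=e_kX^\top$, define the leverage
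$$\ell(\mathbf X)=X^\top(\mathbf W_k+\mathbf A_k^\top\mathbf A_k)^{-1}X .$$

**Theorem 4.1.** *Let Assumption 3.3 hold, and let $\Pi$ be any distribution on row-wise measurements with $\gamma<\infty$. For an independent $\mathbf X\sim\Pi$,*
$$\mathbb P\big(\ell(\mathbf X)>1\big)\le\frac{2\mathfrak D}{n},$$
$$\mathbb E\Big[\langle\widehat{\mathbf B}-\mathbf B^\star,\mathbf X\rangle^2\,\mathbb I(\ell(\mathbf X)\le1)\Big]\le\frac{4\sigma^2\mathfrak D+8\lambda\|\mathbf V\|_F^2}{n}+8(\nu+1)\,\mathbb E\|\mathbf R\|_{L^2(\Pi)}^2 .$$

*Proof.* We use a leave-one-out argument, as Forster and Warmuth (2002) do for a single regression. Add $\mathbf X=e_kX^\top$ to the sample with fresh noise $\varepsilon$, and let $\widehat{\mathbf B}^+$ be the estimator computed from all $n+1$ observations.

The matrix $\mathbf W_k$ depends only on the rows before $k$, so it is the same in both runs. With $\ell=\ell(\mathbf X)$, the Sherman–Morrison formula gives
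$$\langle\widehat{\mathbf B}^+-\mathbf B^\star,\mathbf X\rangle=\frac{\langle\widehat{\mathbf B}-\mathbf B^\star,\mathbf X\rangle+\ell\varepsilon}{1+\ell}.$$
It also shows that the diagonal entry of $\mathbf H_k^+$ belonging to the new observation is $\ell/(1+\ell)$.

The enlarged run is symmetric in its $n+1$ exchangeable observations. Moreover, $\varepsilon$ is centered and independent of $(\widehat{\mathbf B},\mathbf B^\star,\mathbf X,\ell)$. Hence
$$\mathbb E\frac{\ell}{1+\ell}=\frac{\mathbb E\sum_j\operatorname{tr}\mathbf H_j^+}{n+1},\qquad \mathbb E\frac{\langle\widehat{\mathbf B}-\mathbf B^\star,\mathbf X\rangle^2}{(1+\ell)^2}\le\frac{\mathbb E\|\mathfrak X^+(\widehat{\mathbf B}^+-\mathbf B^\star)\|^2}{n+1}.$$

Apply Lemma 3.5 and Theorem 3.4 conditionally on the enlarged design, and let $\mathfrak D^+$ be the corresponding value of $\mathfrak D$. Jensen's inequality and the monotonicity of $\log(1+x)/x$ give $\mathbb E\mathfrak D^+/(n+1)\le\mathfrak D/n$. To finish, use $\mathbb I(\ell>1)\le2\ell/(1+\ell)$ and $\mathbb I(\ell\le1)\le4/(1+\ell)^2$. ∎

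## 5. Applications to Noisy Recovery

### 5.1 Matrix completion

Here $\mathbf X=e_ke_j^\top$ and $\gamma=1$. Take $\lambda=1$, and let $\widetilde{\mathbf B}$ be $\widehat{\mathbf B}$ with every entry of leverage above one set to zero.

**Corollary 5.1.** *Let Assumption 3.3 hold with $\mathbf R=0$, and let the entries of $\mathbf B^\star$ be at most $b$ in absolute value. For every distribution $\Pi$ on the entries,*
$$\mathbb E\|\widetilde{\mathbf B}-\mathbf B^\star\|_{L^2(\Pi)}^2\le C(\sigma^2\vee b^2)\,\kappa\,\frac{d_r+d_c\log(2+n/d_c)}{n}.$$

*Proof.* For a unit vector $w$, diversity gives
$$1\le\mathbb E\langle w,U_1\rangle\langle w,T\rangle\le\big(\kappa\,\mathbb E\langle w,U_1\rangle^2\big)^{1/2}.$$
So $\mathbb E[U_1U_1^\top]\succeq\mathbf I/\kappa$, and $\|\mathbf V\|_F^2\le\kappa\,\mathbb E\|B_1^\star\|^2\le\kappa b^2d_c$. Now apply Theorem 4.1. The zeroed entries contribute at most $2b^2\mathfrak D/n$. ∎

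The estimator uses none of $\Pi$, $\sigma$ and $b$. If every entry has probability at least $\gamma_{\min}$, dividing by $\gamma_{\min}$ gives a bound in Frobenius norm.

The remainder term lets the same estimator handle matrices with no randomness at all.

**Corollary 5.2.** *Let $\mathbf B^\star$ be any fixed matrix of rank $r$ with entries at most $b$ in absolute value. Let $n\ge rd$ and $\kappa=140\sqrt{rn/d}$. For every $\Pi$,*
$$\mathbb E\|\widetilde{\mathbf B}-\mathbf B^\star\|_{L^2(\Pi)}^2\le C(\sigma^2\vee b^2)\sqrt{rd/n}\,\log(2+n/d_c).$$

*Proof.* By John's theorem, $\mathbf B^\star=\bar{\mathbf U}\bar{\mathbf V}^\top$, where the factors have $r$ columns and row norms at most $\sqrt r$ and $b$, respectively (Linial et al., 2007, Lemma 4.2). Let $\mathbf G$ be an auxiliary standard Gaussian matrix and $\rho=\sqrt{rd/n}$. By Lemma 3.2(b), Assumption 3.3 holds with
$$\mathbf U=(\bar{\mathbf U}+\rho\mathbf G)/\sqrt\rho,\qquad \mathbf V=\sqrt\rho\,\bar{\mathbf V},\qquad \mathbf R=-\rho\mathbf G\bar{\mathbf V}^\top .$$
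Here $\|\mathbf V\|_F^2\le\rho b^2d_c$ and $(\nu+1)\mathbb E\|\mathbf R\|^2_{L^2(\Pi)}\le9\rho b^2$. Theorem 4.1 gives the claim. ∎

When the responses are bounded by $b$, one can clip the predictions and choose $\kappa$ from a dyadic grid on a held-out half of the sample. The hold-out inequality (Györfi et al., 2002, Theorem 7.1) bounds the resulting risk by twice that of the best candidate, plus $Cb^2(1+\log N)/n$ for $N$ candidates. A single estimator then enjoys both corollaries.

### 5.2 Multi-task learning

Theorem 4.1 applies directly. Tasks may have arbitrary frequencies, and each may have its own covariate law, which can be singular or heavy-tailed. When $d_r\ge d_c$, the bounds become small once the average number of observations per task exceeds $\kappa$ times a logarithm.

The randomness can also come solely from the assignment of parameters to tasks. The following result, proved in Appendix A, applies equally to matrix completion.

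**Corollary 5.3.** *Fix $\mathbf U_0\mathbf V^\top$ with $d_r\ge2$, where $\mathbf U_0^\top\mathbf U_0=d_r\mathbf I$ and every row of $\mathbf U_0$ has squared norm at most $\mu r$. Obtain $\mathbf B^\star$ by permuting its rows uniformly at random. Run (3)–(4) with $\kappa=24\mu r$, separately on the first $\lfloor d_r/2\rfloor$ rows and on the rest. There is an event $\mathcal E$ of probability at least $1-2re^{-d_r/(24\mu r)}$ such that, for every deterministic row-wise design,*
$$\mathbb E\big[\|\mathfrak X(\widehat{\mathbf B}-\mathbf B^\star)\|^2\,\mathbb I(\mathcal E)\big]\le2\sigma^2\mathfrak D+24\lambda\|\mathbf V\|_F^2 .$$

### 5.3 Compressed sensing via arbitrary measurements

A general measurement mixes all the rows, so they can no longer be revealed one at a time. We use a different estimator and require randomness in both factors. Let $s_1\ge s_2\ge\cdots$ be the singular values of $\mathfrak X$, padded with zeros.

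**Theorem 5.4.** *Let $\mathbf X_1,\dots,\mathbf X_n$ be arbitrary fixed matrices, and let the noise be $N(0,\sigma^2)$ with $\sigma>0$. Let $\mathbf B^\star=\mathbf U\mathbf V^\top$, where the factors have $r$ columns and all their entries are independent standard Gaussians. For each integer $m\ge0$, an estimator computed from $r,\sigma,m$ and the data by one convex program satisfies*
$$\mathbb E\|\mathfrak X(\widehat{\mathbf B}-\mathbf B^\star)\|^2\le\sigma^2m+C\sigma\big(\sigma+s_{m+1}\sqrt r\big)\,rd\log d .$$

To interpret the bound, normalize $\|\mathbf X_i\|_F\le1$. The noiseless responses then have standard deviation at most $b=\sqrt r$.

- If $s_1=O(1)$, the choice $m=0$ gives the fast rate $(\sigma^2\vee b^2)\,rd\log(d)/n$ per observation. This includes every orthonormal family of measurements.
- For every design, $s_{m+1}^2\le n/(m+1)$. Optimizing $m$ gives the rate $(\sigma^2\vee b^2)(rd\log(d)/n)^{2/3}$ when $n\ge rd\log d$.

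We describe the estimator for $m=0$. Put $s=s_1$, $\omega^2=2\sigma^2+rs^2$ and $l=\log(2d)$. Draw $\zeta_i\sim N(0,1)$ independently and set $y_i^\pm=y_i\pm\sigma\zeta_i$. The two copies have independent $N(0,2\sigma^2)$ noise vectors $\varepsilon^\pm$. Define
$$\Phi_1(\mathbf Z)=\sum_i\mathbf X_i\mathbf Z\mathbf X_i^\top,\qquad \Phi_2(\mathbf Z)=\sum_i\mathbf X_i^\top\mathbf Z\mathbf X_i,\qquad \mathbf M_1=\mathbf M_2^\top=\sum_iy_i^+\mathbf X_i .$$
For $a\in\{1,2\}$, let $\mathbf D_a=\Phi_a(\mathbf I)+s^2\mathbf I$ and
$$\mathbf K_a=\mathbf D_a^{-1}+\omega^{-2}\mathbf D_a^{-1}\mathbf M_a\mathbf M_a^\top\mathbf D_a^{-1},\qquad \mathbf Q_a=\omega^{-2}\mathbf K_a^{-1}+l^{-1}\Phi_a(\mathbf K_{3-a}).$$
With $\mathfrak N(\mathbf B)=\|\mathbf Q_1^{1/2}\mathbf B\mathbf Q_2^{1/2}\|_*$ and $\theta=8\sigma\omega l$, the estimator is
$$\widehat{\mathbf B}\in\arg\min_{\mathbf B}\ \|y^--\mathfrak X(\mathbf B)\|^2+\theta\,\mathfrak N(\mathbf B). \tag{8}$$

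Reweighting the trace norm with a pilot estimate appears in Bach (2008). Our weights are chosen so that the usual slow-rate argument, which needs no RSC, already gives the fast rate. The proof is in Appendix B. Whether the bound can be made proportional to $\sigma^2rd$ at all noise levels for general measurements is left open.

## 6. Applications to Noiseless Recovery

Without noise, the max-norm guarantee needs a sample size proportional to $\delta^{-2}$ to reach accuracy $\delta$ (Foygel and Srebro, 2011). For the estimator (3)–(4) the dependence is logarithmic.

**Proposition 6.1.** *In the setting of Theorem 4.1, let $\sigma=0$, $\mathbf R=0$ and $\|\mathbf V\|_F^2\le\beta^2d_c$. For $\delta>0$, take $\lambda=\delta^2/\beta^2$. Then*
$$\mathbb P\big(|\langle\widehat{\mathbf B}-\mathbf B^\star,\mathbf X\rangle|>\delta\big)\le\frac{C\kappa}{n}\Big[d_r+d_c\log\Big(2+\frac{n\gamma\beta^2}{\delta^2d_c}\Big)\Big].$$

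*Proof.* Theorem 4.1 and Markov's inequality bound the probability by $2\mathfrak D/n+8d_c/n$. ∎

If the responses are integers, taking $\delta=1/3$ and rounding predicts them exactly, outside a set whose expected $\Pi$-mass obeys the same bound.

## Appendix A. Auxiliary proofs

**Proof of Lemma 3.2.** For (a), take $T=2U$ and use $2\mathbf C\succeq\mathbf I+\mathbf C$.

For (b), let $U=(\bar U+\rho G)/\sqrt\rho$ and $\chi=\mathbb I(\|G\|^2\le6r)$. We claim that
$$\mathbb E\chi\ge\tfrac12,\qquad \mathbb E[\chi G]=0,\qquad \mathbb E[\chi GG^\top]\succeq\tfrac12\mathbf I .$$
In the bounded case $\chi=1$. In the Gaussian case, the claims follow from Markov's inequality, rotation invariance, and
$$\mathbb E[(1-\chi)\|G\|^2]\le\mathbb E\|G\|^4/(6r)\le r/2 .$$

Take $T=2\chi\,(U+G/\sqrt\rho)$. The claims give $2\mathbb E[\chi UU^\top]\succeq\mathbf C$ and $2\mathbb E[\chi UG^\top]/\sqrt\rho\succeq\mathbf I$, which is the second condition of Definition 3.1. The other two follow from
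$$\|T\|^2\le4(1+2\sqrt6)^2r/\rho\le140r/\rho,\qquad \mathbb E[TT^\top]\preceq8(\mathbf C+\mathbf I/\rho).\qquad∎$$

**Proof of Corollary 5.3.** We use the matrix Chernoff bound for sampling without replacement (Tropp, 2011, Theorem 2.2). Consider a finite family of positive semidefinite $r\times r$ matrices with average $\mathbf I$ and norms at most $M$. The sum of $p$ of them, drawn without replacement, is $\succeq\frac p2\mathbf I$ with probability at least $1-re^{-p/(8M)}$.

Let $\mathcal E$ be the event that $\sum U_kU_k^\top\succeq\frac{d_r}6\mathbf I$ on each half. Each half has at least $d_r/3$ rows, so $\mathcal E$ has the stated probability.

Consider the run on one half, and condition on which rows of $\mathbf U_0$ that run has already used. Then $U_k$ is uniform over the unused rows, which include the entire other half. Let $\mathcal G_k$ be the event that $\mathbb E_j[U_jU_j^\top]\succeq\mathbf I/6$ at all steps $j\le k$ of the run. These events decrease in $k$, contain $\mathcal E$, and are determined before step $k$.

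On $\mathcal G_k$, the vector $\sqrt6\,U_k$ is $(24\mu r,4)$-diverse. Apply Lemma 3.6 with right factor $\mathbf V/\sqrt6$, multiply by $\mathbb I(\mathcal G_k)$, and sum. Because the events decrease, the potential terms telescope to at most $2\lambda\|\mathbf V\|_F^2$. Applying Lemma 3.5 and adding the two runs proves the claim. ∎

## Appendix B. Proof of Theorem 5.4

We use two standard facts.

- If a centered Gaussian $p\times p'$ matrix satisfies $\mathbb E\mathbf N\mathbf N^\top\preceq v\mathbf I$ and $\mathbb E\mathbf N^\top\mathbf N\preceq v\mathbf I$, then (Tropp, 2012, Theorem 1.5)
$$\mathbb P(\|\mathbf N\|_{\rm op}\ge x)\le(p+p')e^{-x^2/(2v)}. \tag{9}$$
- A polynomial $f$ of degree at most four in Gaussian variables satisfies $(\mathbb Ef^2)^{1/2}\le C\,\mathbb E|f|$ (Janson, 1997, Chapter 5).

### B.1 Reduction to $m=0$

Rotate the observations and discard the zero measurements. This preserves the noise distribution and the loss. The $\mathbf X_i$ are now orthogonal with norms $s_i$, and $n\le d^2$.

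Compute (8) from the observations $i>m$, or take zero if there are none. Then add a combination of $\mathbf X_1,\dots,\mathbf X_m$ to interpolate the first $m$ responses. This leaves the other fitted values unchanged and costs at most $\sigma^2m$. It remains to treat $m=0$.

### B.2 The noise term

Condition on $\mathbf U$, $\mathbf V$ and $y^+$, and let
$$\mathbf N=\mathbf Q_1^{-1/2}\Big(\sum_i\varepsilon_i^-\mathbf X_i\Big)\mathbf Q_2^{-1/2}.$$
By construction,
$$\Phi_a(\mathbf Q_{3-a}^{-1})\preceq\omega^2\Phi_a(\mathbf K_{3-a})\preceq\omega^2l\,\mathbf Q_a .$$
So (9) applies with $v=2\sigma^2\omega^2l$, and $\mathbb P(\|\mathbf N\|_{\rm op}>\theta/2)\le d^{-3}$.

Let $F=\mathfrak X(\widehat{\mathbf B}-\mathbf B^\star)$. Optimality in (8) gives
$$\|F\|^2\le2\langle\varepsilon^-,F\rangle+\theta\,\mathfrak N(\mathbf B^\star)-\theta\,\mathfrak N(\widehat{\mathbf B}).$$
When $\|\mathbf N\|_{\rm op}\le\theta/2$, duality and the triangle inequality yield $\|F\|^2\le2\theta\,\mathfrak N(\mathbf B^\star)$. In every case, $\|F\|^2\le4\|\varepsilon^-\|^2+2\theta\,\mathfrak N(\mathbf B^\star)$. By Cauchy–Schwarz and $n\le d^2$, the extra term on the exceptional event has expectation at most $C\sigma^2d$.

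Since $2\|\mathbf A\mathbf A'^\top\|_*\le\|\mathbf A\|_F^2+\|\mathbf A'\|_F^2$, we obtain
$$\mathbb E\|F\|^2\le C\sigma^2d+\theta\,\mathbb E\big[\operatorname{tr}(\mathbf U^\top\mathbf Q_1\mathbf U)+\operatorname{tr}(\mathbf V^\top\mathbf Q_2\mathbf V)\big]. \tag{10}$$

### B.3 The penalty of the true matrix

By symmetry, it suffices to show that $\mathbb E\operatorname{tr}(\mathbf U^\top\mathbf Q_1\mathbf U)\le Crd$.

For any fixed $\mathbf Z$ we have $\mathbb E\langle\mathbf Z,\mathbf U\mathbf V^\top\rangle^2=r\|\mathbf Z\|_F^2$. Also $\|\sum_iw_i\mathbf X_i\|_F\le s\|w\|$ for all $w\in\mathbb R^n$. Hence $\mathbb E[y^+y^{+\top}]\preceq\omega^2\mathbf I$, which gives
$$\mathbb E\|\mathbf D_a^{-1/2}\mathbf M_a\|_F^2\le\omega^2\operatorname{tr}\big(\mathbf D_a^{-1}\Phi_a(\mathbf I)\big)\le\omega^2d. \tag{11}$$

*The first term of $\mathbf Q_1$.* Condition on $\mathbf U$ and $\varepsilon^+$. Since $y_i^+=\langle\mathbf X_i^\top\mathbf U,\mathbf V\rangle+\varepsilon_i^+$, the conditional mean of $\mathbf M_1\mathbf V$ is $\Phi_1(\mathbf I)\mathbf U$.

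Let $f$ be a row of $\mathbf D_1^{-1/2}\mathbf M_1$ and $g$ a column of $\mathbf V$. Then $f=f_0+\mathbf Jg$, where $\mathbf J$ is fixed and $f_0$ is independent of $g$. Therefore
$$\operatorname{Var}(f^\top g)\le\mathbb E\|f_0\|^2+2\|\mathbf J\|_F^2\le2\,\mathbb E\|f\|^2 .$$
The matrix $\boldsymbol\Delta=\mathbf D_1^{-1/2}(\mathbf D_1\mathbf U-\mathbf M_1\mathbf V)$ has conditional mean $s^2\mathbf D_1^{-1/2}\mathbf U$. Summing the variances of its entries and using (11),
$$\mathbb E\|\boldsymbol\Delta\|_F^2\le2r\omega^2d+s^2rd\le3\omega^2rd .$$

Now put $\mathbf L=[\,\mathbf D_1^{-1/2},\ \omega^{-1}\mathbf D_1^{-1}\mathbf M_1\,]$. Then
$$\mathbf K_1=\mathbf L\mathbf L^\top,\qquad \mathbf U=\mathbf L\begin{pmatrix}\boldsymbol\Delta\\ \omega\mathbf V\end{pmatrix}.$$
Because $\mathbf L^\top\mathbf K_1^{-1}\mathbf L$ is an orthogonal projection,
$$\omega^{-2}\,\mathbb E\operatorname{tr}(\mathbf U^\top\mathbf K_1^{-1}\mathbf U)\le\omega^{-2}\,\mathbb E\|\boldsymbol\Delta\|_F^2+\mathbb E\|\mathbf V\|_F^2\le4rd. \tag{12}$$

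*The second term of $\mathbf Q_1$.* For the $j$-th column $u_j$ of $\mathbf U$, let $\mathbf N_j$ be the $n\times d_c$ matrix with rows $u_j^\top\mathbf X_i\mathbf D_2^{-1/2}$. Then
$$\operatorname{tr}\big(\mathbf U^\top\Phi_1(\mathbf K_2)\mathbf U\big)=\sum_{j\le r}\operatorname{tr}\big(\mathbf N_j\mathbf D_2^{1/2}\mathbf K_2\mathbf D_2^{1/2}\mathbf N_j^\top\big)\le\operatorname{tr}(\mathbf K_2\mathbf D_2)\sum_{j\le r}\|\mathbf N_j\|_{\rm op}^2 .$$
We have $\mathbb E\mathbf N_j^\top\mathbf N_j\preceq\mathbf I$. Since $\mathbf D_2\succeq s^2\mathbf I$, we also have
$$w^\top\mathbb E[\mathbf N_j\mathbf N_j^\top]w=\Big\|\sum_iw_i\mathbf X_i\mathbf D_2^{-1/2}\Big\|_F^2\le\|w\|^2 .$$
Thus (9) gives $\mathbb E\|\mathbf N_j\|_{\rm op}^4\le Cl^2$.

The quantity $\operatorname{tr}(\mathbf K_2\mathbf D_2)=d_c+\omega^{-2}\|\mathbf D_2^{-1/2}\mathbf M_2\|_F^2$ is a non-negative Gaussian polynomial of degree at most four. By (11) its mean is at most $2d$, so its second moment is at most $Cd^2$. Cauchy–Schwarz now gives
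$$l^{-1}\,\mathbb E\operatorname{tr}\big(\mathbf U^\top\Phi_1(\mathbf K_2)\mathbf U\big)\le Crd. \tag{13}$$

Substituting (12) and (13) into (10) gives $\mathbb E\|F\|^2\le C\sigma\omega\,rd\log d$, which proves the theorem. ∎
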